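# Reconstructing the Voting Margin of an Arbitrary Ferromagnet from Anonymous Subsets of Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Curie-Weiss population, repeated polls of two voters suffice to estimate the coupling constant, and with it the law of the voting margin and the population's optimal voting weight. We ask what small polls reveal when the mean-field assumption is dropped and the voters interact through an arbitrary unknown ferromagnetic network. We show that anonymous polls of $K$ voters determine the weight up to a relative error of exact order $1/K$, uniformly in the population size, the network and the temperature. They determine the law of the margin up to a relative Wasserstein error of order $K^{-3/4}$, with upper and lower bounds that differ by a factor $(\ln K)^{1/4}$. We give estimators based on $n$ polls and prove matching minimax lower bounds for large populations. The main tools are two moment comparison results and an anti-concentration inequality for laws with the Lee-Yang property.

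## 1 Introduction

The Ising model describes binary units that tend to agree with the units they are coupled to. In the Curie-Weiss model all pairs are coupled equally, so a single number describes the whole system. Read as a voting model, this number measures social cohesion.

An important application is to two-tier voting systems. Suppose independent constituencies each send one delegate to a council. The weights that minimise the mean square difference between the council vote and the popular vote are $w=\mathbb E|S|$, where $S$ is the constituency's voting margin [11]. Depending on the cohesion, the weight of $N$ voters can have any order between $\sqrt N$ and $N$.

Estimation of the Curie-Weiss coupling constants and weights from complete voting records was studied in [3], and interacting groups were treated in [2]. Ballesteros, Naumkin and Toth [4] showed that a subset of the votes suffices. Away from the critical point, even two voters per group are enough, and they may change from one observation to the next. All these results assume that the groups and the form of the interaction are known.

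In this article we ask how much of the conclusion of [4] is due to ferromagnetism alone. We allow arbitrary non-negative couplings, and on each issue we learn only how many of $K$ randomly chosen voters were in favour. The couplings cannot be recovered from such data. Nevertheless, the weight is determined up to a relative error $\Theta(1/K)$, and the law of $S$ up to a relative error $K^{-3/4+o(1)}$, however large the population is.

Polls of size $K$ determine exactly the first $K$ moments of $S$, so the closest earlier results are moment comparison theorems. Those for compactly supported laws [12, 19] give an error of order $N/K$. When $w$ is of order $\sqrt N$, this is informative only for $K\gg\sqrt N$. One can instead combine Newman's sub-Gaussian bound for ferromagnets [17] (see also [10]) with moment comparison for sub-Gaussian laws [18, 20]. That route cannot give a Wasserstein rate better than $K^{-1/2}$, because the normal law and its Gauss quadratures are that far apart. We go beyond it by using the full Lee-Yang theorem [13]. Our lower bounds require a separate construction, since the laws with equal moments must come from actual ferromagnets.

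Several ideas are borrowed.

- Estimating an absolute value by polynomial approximation, with lower bounds from moment matching, goes back to [14, 6].
- Continuing the logarithm of a partition function through a zero-free region is the principle of Barvinok's method [5].
- Chebyshev polynomials were used in [1] to produce real-rooted polynomials with equal leading coefficients.
- Our anti-concentration inequality uses the classical fact that certain self-maps of the half-plane preserve Cauchy laws [15]. For other anti-concentration results, see [7], which assumes bounded couplings, and [16], which bounds variances from below.

Section 2 defines the model and the polls. Section 3 contains the estimators and the main results, which are proved in Section 4. The Appendix collects standard facts about ferromagnets.

## 2 The Ferromagnetic Voting Model

We write $\mathbb N_N:=\{1,\dots,N\}$. The votes are $X_1,\dots,X_N\in\{-1,1\}$, and $X_A:=\prod_{i\in A}X_i$.

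**Definition 1.** A *ferromagnet* on $N$ voters is a probability measure
$$\mathbb P(X=x)\ \propto\prod_{i<j:\ x_i\ne x_j}e^{-2J_{ij}},\qquad x\in\{-1,1\}^N,$$
with couplings $J_{ij}\in[0,\infty]$. Its *margin* is $S:=\sum_iX_i$. We denote the law of $S$ by $\mu$ and call $w:=\mathbb E|S|$ the *weight*.

For finite couplings, this measure is proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j)$. The Curie-Weiss model is the case $J_{ij}=\beta/N$, and all its ferromagnetic multi-group versions are included. An infinite coupling forces two voters to agree.

Below, "margin" always means the margin of a ferromagnet. A sum of independent margins is a margin. So is $dS$ for $d\in\mathbb N$, as one sees by replacing each voter with $d$ voters who are forced to agree.

**Definition 2.** Let $2\le K\le N$, and let $U$ be a uniformly random $K$-element subset of $\mathbb N_N$, independent of $X$. A *poll* reports $\Sigma:=\sum_{i\in U}X_i$ and does not report $U$. A *sample* consists of $n$ independent copies of $\Sigma$.

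**Notation 3.** For a margin $S$ we set
$$m_j:=\mathbb ES^j,\qquad\sigma^2:=m_2,\qquad\varphi(z):=\mathbb Ee^{\mathrm izS},\qquad M(y):=\mathbb Ee^{yS}.$$
A tilde marks the same objects for a second margin $\tilde S$. The Wasserstein distance $W_1(\mu,\tilde\mu)$ is the supremum of $\mathbb Ef(S)-\mathbb Ef(\tilde S)$ over all 1-Lipschitz functions $f$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

By Lemma 21, $w\le\sigma\le\sqrt3\,w$. It therefore makes no difference whether errors are measured relative to $w$ or to $\sigma$.

## 3 Estimators of $w$ and $\mu$ Based on Anonymous Polls

### 3.1 What the Law of a Poll Determines

We first describe the uncertainty that no number of polls can remove.

**Definition 4.** For $K\ge2$, let
$$\varepsilon_K^{w}:=\sup\frac{|w-\tilde w|}{w},\qquad\varepsilon_K^{\mu}:=\sup\frac{W_1(\mu,\tilde\mu)}{w}.$$
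The suprema run over all $N\ge K$ and all pairs of ferromagnets on $N$ voters whose polls of size $K$ have the same law.

**Theorem 5.** *For all $K\ge2$,*
$$\frac cK\le\varepsilon_K^{w}\le\frac CK\qquad\text{and}\qquad\frac c{K^{3/4}}\le\varepsilon_K^{\mu}\le\frac{C(\ln K)^{1/4}}{K^{3/4}}.$$

**Remark 6.** Positive correlation between votes is not enough for such a theorem. In a collective bias model [11], the votes are conditionally independent with a common random mean $\zeta$, whose law is symmetric. The law of a poll depends only on the first $K$ moments of $\zeta$, and $w/N\to\mathbb E|\zeta|$ as $N\to\infty$.

Fix $k\ge K/2$ and let $\eta\downarrow0$. Lagrange interpolation gives $p(\eta)=\sum_{j=0}^k\lambda_jp(j/k)$ for all even polynomials $p$ of degree at most $2k$, with $\lambda_j=O(\eta^2)$ for $j\ge1$. Move the negative terms to the left, normalise and symmetrise. This yields two laws of $\zeta$ with identical polls, one with $\mathbb E|\zeta|\sim\eta$ and the other with $\mathbb E|\zeta|=O(\eta^2)$. The ratio of the weights is thus unbounded for every fixed $K$.

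### 3.2 Estimators Based on Sample Moments

Using $X_i^2=1$, expand
$$S^j=\sum_{A\subset\mathbb N_N,\ |A|\le j}\nu_j(|A|)\,X_A.$$
Here $\nu_j(d)\ge0$ is the $j$-th derivative of $\sinh^dy\,\cosh^{N-d}y$ at $y=0$. A given set of size $d$ is contained in $U$ with probability $p_d:=\binom Kd/\binom Nd$.

**Definition 7.** For $0\le j\le K$, let
$$Y_j:=\sum_{A\subset U,\ |A|\le j}\frac{\nu_j(|A|)}{p_{|A|}}\,X_A,$$
and let $\hat m_j$ be the average of $Y_j$ over the $n$ polls.

The sum of $X_A$ over the $d$-element subsets of $U$ is the coefficient of $z^d$ in $(1+z)^{(K+\Sigma)/2}(1-z)^{(K-\Sigma)/2}$. Hence $Y_j$ is a function of $\Sigma$. For example, $\hat m_2=N+N(N-1)P$, where $P$ is the pair correlation statistic of [4].

**Definition 8.** Define the *effective poll size* $\kappa$ and the integer $k$ by
$$\kappa:=\min\Big\{K,\ 2+\frac{\ln n}{\ln(eN/K)}\Big\},\qquad k:=\lfloor\kappa/13\rfloor.$$

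1. The estimator of the weight is
$$\hat w:=\sum_{j=0}^{k-1}b_j\,\tau^{2j-1}\,\hat m_{2j},\qquad b_j:=\frac4\pi\,\frac{(-1)^{j-1}}{(2j)!\,(4j^2-1)},\qquad\tau:=\frac k4\,\hat m_{2k}^{-1/(2k)}.\tag{1}$$
2. The estimator $\hat\mu$ is the law of any margin $\tilde S$ on $N$ voters with $|\hat m_{2j}-\tilde m_{2j}|\le e^{-k}\tilde m_{2j}$ for all $j\in\mathbb N_k$.

We set $\hat w:=0$ if $k=0$ or $\hat m_{2k}\le0$. We set $\hat\mu:=\delta_0$ if $k=0$ or no such $\tilde S$ exists.

The number of arithmetic operations needed for $\hat w$ is linear in $n$ and polynomial in $K$, whatever the value of $N$. We make no computational claim about $\hat\mu$, and we have not optimised any constants.

**Theorem 9.** *Let $2\le K\le N$ and $n\in\mathbb N$. For every ferromagnet on $N$ voters, with probability at least $3/4$,*
$$|\hat w-w|\le\frac C\kappa\,w\qquad\text{and}\qquad W_1(\hat\mu,\mu)\le\frac{C(\ln\kappa)^{1/4}}{\kappa^{3/4}}\,w.$$

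### 3.3 Large Population Optimality of the Estimators

**Theorem 10.** *There is $c>0$ such that the following statements hold whenever $\kappa^4\le cN/K$.*

1. *For every estimator $w^*$, there is a ferromagnet on $N$ voters under which $|w^*-w|>c\,w/\kappa$ with probability greater than $1/4$.*
2. *For every estimator $\mu^*$, there is a ferromagnet on $N$ voters under which $W_1(\mu^*,\mu)>c\,w/\kappa^{3/4}$ with probability greater than $1/4$.*

**Remark 11.**

1. Let $\varepsilon$ be small and $N/K\ge C\varepsilon^{-4}$. To find the weight with relative error $\varepsilon$, it is necessary and sufficient to have polls of size at least of order $1/\varepsilon$, and at least $(N/K)^{\Theta(1/\varepsilon)}$ of them.
2. Anonymity is essential for the lower bounds. If $U$ were reported, polls of two voters would determine all pair correlations, and hence all couplings when these are finite.
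3. We do not know whether the factor $(\ln K)^{1/4}$ can be removed. Theorem 10 does not cover the range $\kappa^4>cN/K$.

## 4 Proofs of Theorems 5, 9, and 10

### 4.1 An Anti-concentration Inequality

The ratio $M'(\tau)/M(\tau)$ is the mean margin in an external field $\tau$. The next result says that a margin which responds strongly to this field cannot concentrate on an interval of length $1/\tau$.

**Proposition 12.** *For every margin $S$, all $\tau>0$ and all $a\in\mathbb R$,*
$$\mathbb E\,\frac1{1+\tau^2(S-a)^2}\le4\sigma\,\frac{M(\tau)}{M'(\tau)}.$$

*Proof.* Let $\mathbb H$ be the open upper half-plane. By Theorem 20,
$$\frac{\varphi'(z)}{\varphi(z)}=\sum_l\Big(\frac1{z-t_l}+\frac1{z+t_l}\Big),\tag{2}$$
and this has negative imaginary part on $\mathbb H$. Thus $g_1:=\varphi/\varphi'$ maps $\mathbb H$ into itself, and $\varphi'$ has only real zeros. Being odd and of exponential type, $\varphi'$ has the form $-\sigma^2z\prod_l(1-z^2/s_l^2)$ with real $s_l$. The same argument shows that $g_2:=\varphi'/\varphi''$ maps $\mathbb H$ into itself. Both functions are real on $\mathbb R$, apart from isolated poles.

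From $\varphi(\mathrm iy)=M(y)$ we obtain $g_r(\mathrm i\tau)=\mathrm i\gamma_r$, where
$$\gamma_1=\frac{M(\tau)}{M'(\tau)},\qquad\gamma_2=\frac{M'(\tau)}{M''(\tau)}.$$
The Cauchy-Schwarz inequality gives $\gamma_2\le\gamma_1$.

Let $\xi$ be a standard Cauchy variable. For $\lambda>0$, the function $e^{\mathrm i\lambda g_r}$ is bounded and holomorphic on $\mathbb H$, so Poisson's formula gives $\mathbb Ee^{\mathrm i\lambda g_r(\tau\xi)}=e^{-\lambda\gamma_r}$. Hence $g_r(\tau\xi)$ has the law of $\gamma_r\xi$.

On the real line, $|\varphi|\le1$, $|\varphi''|\le\sigma^2$ and $\varphi=g_1g_2\varphi''$. Therefore, almost everywhere,
$$|\varphi|\le\min\{1,\sigma^2g_1^2\}+\min\{1,\sigma^2g_2^2\}.$$
For $\gamma>0$ we have
$$\mathbb E\min\{1,\gamma^2\xi^2\}\le\frac2\pi\int_0^\infty\min\{x^{-2},\gamma^2\}\,dx=\frac{4\gamma}\pi.$$
It follows that $\mathbb E|\varphi(\tau\xi)|\le8\sigma\gamma_1/\pi$.

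Finally, $(1+x^2)^{-1}=\frac12\int e^{-|u|+\mathrm iux}\,du$ and $e^{-|u|}\le(1+u^2)^{-1}$. Consequently,
$$\mathbb E\,\frac1{1+\tau^2(S-a)^2}\le\frac12\int e^{-|u|}\,|\varphi(\tau u)|\,du\le\frac\pi2\,\mathbb E|\varphi(\tau\xi)|\le4\sigma\gamma_1.\qquad\square$$

### 4.2 From the Moments to the Weight

**Proposition 13.** *Let $S$ be a margin and $k\in\mathbb N$. Let $\hat m_0=1$, and let $\hat m_2,\dots,\hat m_{2k}$ be numbers with*
$$|\hat m_{2j}-m_{2j}|\le e^{-k}m_{2j},\qquad j\in\mathbb N_k.\tag{3}$$
*Then the number $\hat w$ given by (1) satisfies $|\hat w-w|\le C\sigma/k$.*

*Proof.* Define
$$G(x):=\frac4\pi+\frac2\pi\int_0^1(1-t^2)\,\frac{1-\cos tx}{t^2}\,dt.$$
Expanding the cosine gives $G(x)=\sum_{j\ge0}b_jx^{2j}$ and
$$\Big|G(x)-\sum_{j<k}b_jx^{2j}\Big|\le|b_k|\,x^{2k},\qquad|b_j|\le\frac2{(2j)!}.\tag{4}$$
From the identity
$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt\tag{5}$$
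we obtain
$$G(x)-|x|=\frac2\pi\int_0^\infty\min\{1,t^{-2}\}\cos tx\,dt.$$
The last integral is at most $2$ in modulus. Integrating by parts twice shows that it is also at most $4/x^2$ in modulus. Hence
$$\big|G(x)-|x|\big|\le\frac4{1+x^2}.\tag{6}$$

Set $s:=m_{2k}^{1/(2k)}$. By (3), $k/8\le\tau s\le k/2$, and by Lemma 21, $s\le\sigma\sqrt k$. Using (3), (4) and $m_{2j}\le s^{2j}$ for $j\le k$, we find
$$\Big|\hat w-\frac{\mathbb EG(\tau S)}\tau\Big|\le\frac2\tau\Big(e^{-k}\cosh(\tau s)+\frac{(\tau s)^{2k}}{(2k)!}\Big)\le\frac{16\sigma}{\sqrt k}\Big(e^{-k/2}+\Big(\frac e4\Big)^{2k}\Big)\le\frac{C\sigma}k.$$
By (6), Proposition 12 and the convexity of $\ln M$,
$$\Big|\frac{\mathbb EG(\tau S)}\tau-w\Big|\le\frac{16\,\sigma M(\tau)}{\tau M'(\tau)}\le\frac{16\,\sigma}{\ln M(\tau)}.$$

It remains to show that $\ln M(\tau)\ge ck$. The number $\tau_0:=2k/s$ lies in $[\tau,16\tau]$, and
$$M(\tau_0)\ge\frac{\tau_0^{2k}m_{2k}}{(2k)!}=\frac{(2k)^{2k}}{(2k)!}\ge2^k.$$
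Since $y^{-2}\ln M(y)$ is non-increasing by Lemma 21, we get $\ln M(\tau)\ge k\ln2/256$. $\square$

### 4.3 From the Moments to the Law

Taylor's formula compares two characteristic functions up to frequencies of order $\sqrt k/\sigma$. The absence of complex zeros extends the comparison almost to $k^{3/4}/\sigma$.

**Proposition 14.** *Let $k\in\mathbb N$, and let $S,\tilde S$ be margins with $|m_{2j}-\tilde m_{2j}|\le e^{-k}(m_{2j}+\tilde m_{2j})$ for all $j\in\mathbb N_k$. Then*
$$W_1(\mu,\tilde\mu)\le C\sigma\,\frac{(\ln 2k)^{1/4}}{k^{3/4}}.$$

*Proof.* The hypothesis gives $\tilde\sigma\le2\sigma$. Divide both variables by $\max\{\sigma,\tilde\sigma\}$, so that both variances are at most one. Then $W_1\le2$, and we may assume that $k$ exceeds a large absolute constant. Put
$$\Delta:=\tilde\varphi-\varphi,\qquad T:=\frac{\sqrt k}{10},\qquad Y:=\sqrt{\ln k},\qquad L:=\frac{k^{3/4}}{50\sqrt Y}.$$
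We write $z=x+\mathrm iy$. By Lemma 21, both $|\varphi(z)|$ and $|\tilde\varphi(z)|$ are at most $e^{y^2/2}$.

*Step 1: comparison near the origin.* By Lemma 21 and the hypothesis,
$$\frac{|m_{2j}-\tilde m_{2j}|}{(2j)!}\le2e^{-k}\,\frac{(e/2)^j}{j!}$$
for all $j$, whether $j\le k$ or $j>k$. Hence
$$|\Delta(z)|\le2e^{-k+e|z|^2/2}\le2e^{-3k/4},\qquad|z|\le4T.\tag{7}$$

For $z=|z|e^{\mathrm i\theta}\in\mathbb H$ and $t>0$, we have $|z^2-t^2|\ge t^2\sin\theta$. So (2) gives $|\varphi'(z)/\varphi(z)|\le|z|/\sin\theta$. Integrating along the segment from $0$ to $z$, we see that the holomorphic logarithm vanishing at the origin satisfies
$$|\log\varphi(z)|\le\frac{|z|^2}{2\sin\theta}=\frac{|z|^3}{2y}.\tag{8}$$
The same bound holds for $\tilde\varphi$. Let $\Lambda:=\log\tilde\varphi-\log\varphi$.

On the sector $\Gamma:=\{|z|\le4T,\ \sin\theta\ge1/2\}$, (8) yields $|\varphi|\ge e^{-k/4}$. By (7), $|e^\Lambda-1|\le2e^{-k/2}$ there. Since $\Lambda$ is continuous and $\Lambda(0)=0$, it follows that $|\Lambda|\le4e^{-k/2}$ on $\Gamma$.

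*Step 2: continuation through the half-plane.* By (8), the function $F(z):=\Lambda(z)/z^3$ is bounded by $1$ on $\{y>1\}$. The map
$$\zeta(z):=\frac{z-\mathrm i-\mathrm iT}{z-\mathrm i+\mathrm iT}$$
sends this half-plane conformally onto the unit disc. The set $\{|\zeta|\le1/3\}$ is the disc with centre $\mathrm i(1+5T/4)$ and radius $3T/4$. It lies in $\Gamma\cap\{|z|\ge2\}$, so $|F|\le e^{-k/2}$ on it.

Hadamard's three circles theorem and the inequality $\ln(1/|\zeta|)\ge(1-|\zeta|^2)/2$ now give, for all $y>1$,
$$\ln|F(z)|\le-\frac k5\big(1-|\zeta(z)|^2\big)=-\frac k5\cdot\frac{4T(y-1)}{x^2+(y-1+T)^2}.$$
For $y=Y$ and $|x|\le2L$, the right-hand side is at most
$$-\frac k5\cdot\frac{2TY}{5L^2}=-20\ln k.$$
At these points $|z|\le k$, so $|\Lambda|\le k^{-17}$ and $|\Delta|=|\varphi|\,|e^\Lambda-1|\le k^{-16}$. By conjugation, the same bound on $\Delta$ holds for $y=-Y$.

*Step 3: return to the real line.* Fix $x_0\in[-L,L]$ and consider $\Delta(z)e^{-(z-x_0)^2}$ on the rectangle $|x|\le2L$, $|y|\le Y$. Its modulus is at most $k^{-15}$ on the horizontal sides. On the vertical sides it is at most $2k^{3/2}e^{-L^2}\le k^{-15}$. The maximum principle gives $|\Delta(x_0)|\le k^{-15}$.

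*Step 4: smoothing.* Let $V$ be independent of $S$ and $\tilde S$, with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion and Step 3, the densities $p$ of $S+V/L$ and $\tilde p$ of $\tilde S+V/L$ differ by at most $k^{-14}$. Their second moments are at most $C$. Splitting the following integral at $|x|=k$, we get
$$W_1(\mu,\tilde\mu)\le\frac{2\,\mathbb E|V|}L+\int|x|\,|p(x)-\tilde p(x)|\,dx\le\frac CL+k^{-12}+\frac Ck\le\frac CL.\qquad\square$$

### 4.4 Proof of Theorem 9

If $k=0$, then $2\le\kappa<13$ and both errors equal $w$, so the claim holds. Let $k\ge1$.

By construction, $\mathbb EY_j=m_j$. For $|A|,|B|\le j$,
$$\frac{\mathbb P(A\cup B\subset U)}{p_{|A|}\,p_{|B|}}\le\frac1{p_j}\le\Big(\frac{eN}K\Big)^j.$$
Moreover, $\mathbb EX_AX_B\ge0$ by Lemma 22. Comparing the expansions of $\mathbb EY_j^2$ and $\mathbb E(S^j)^2$ term by term therefore gives $\mathbb EY_j^2\le(eN/K)^jm_{2j}$. With Lemma 21, we obtain
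$$\operatorname{Var}\hat m_{2j}\le\frac1n\Big(\frac{4eN}K\Big)^{2j}m_{2j}^2,\qquad j\in\mathbb N_k.$$

By Chebyshev's inequality, the probability that (3) fails is at most
$$\frac{2e^{2k}}n\Big(\frac{4eN}K\Big)^{2k}\le\frac1{4n}\Big(\frac{eN}K\Big)^{8k+3}\le\frac14,$$
because $8k+3\le\kappa-2$.

Suppose that (3) holds. Then Proposition 13 applies to $\hat w$. The true margin is an admissible choice in the definition of $\hat\mu$, and any admissible $\tilde S$ satisfies the hypothesis of Proposition 14. Since $\kappa/26\le k\le\kappa/13$ and $\sigma\le\sqrt3\,w$, both bounds follow. $\square$

### 4.5 Ferromagnets with Equal Moments

We first show that chains of voters realise a large family of laws. Call a function $\omega:\mathbb Z/\ell\mathbb Z\to(0,\infty)$ an *envelope* if $\omega(-i)=\omega(i)$ and $\omega*\omega\le\omega$. Summing this inequality shows that $\sum_i\omega(i)\le1$.

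**Lemma 15.** *Let $\omega$ be an envelope, and let $\omega(i)/12\le h_i\le\omega(i)/4$ for $i\in\mathbb N_{\ell-1}$. Set*
$$Z(t):=\cos\ell t+\sum_{i=1}^{\ell-1}h_i\cos\big((\ell-2i)t\big).\tag{9}$$
*Then $Z/Z(0)$ is the characteristic function of a margin on $\ell$ voters, and $1\le Z(0)\le2$.*

*Proof.* Couple only consecutive voters, and write $a_i:=e^{-2J_{i,i+1}}\in[0,1]$. By symmetry, it suffices to sum over configurations with $x_1=1$.

Such a configuration is specified by the positions $i_1<\dots<i_r$ at which the sign changes. Its unnormalised probability is $a_{i_1}\cdots a_{i_r}$. If $r\ge1$, its number of positive votes lies in $\mathbb N_{\ell-1}$ and is congruent to $i_1-i_2+\dots\pm i_r$ modulo $\ell$. Hence the characteristic function is proportional to (9), with $h_i$ replaced by $a_i+H_i(a)$, where the polynomial $H_i$ collects the terms with $r\ge2$.

On the box $0\le a_i\le\omega(i)/4$,
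$$0\le H_i(a)\le\sum_{r\ge2}4^{-r}\,\omega^{*r}(i)\le\frac{\omega(i)}{12}.$$
So $a\mapsto h-H(a)$ maps the box into itself, and Brouwer's theorem provides a fixed point. $\square$

From now on $\ell$ is even, so (9) is a polynomial of degree $\ell/2$ in $v:=\sin^2t$. A real polynomial $D$ in $v$ of smaller degree can be written as $\sum_{|j|<\ell/2}d_j\cos2jt$, where $d_j=d_{-j}$ are its Fourier coefficients. Adding $D$ to $Z$ changes $h_i$ by $d_{\ell/2-i}$.

**Proposition 16.** *For every $k\in\mathbb N$, there are two margins on $4k+2$ voters whose moments agree up to order $2k+1$ and for which $w-\tilde w\ge c$.*

*Proof.* Let $\ell:=4k+2$ and $\omega_0(i):=(1+\operatorname{dist}(i,\frac\ell2\mathbb Z))^{-2}$. The triangle inequality gives
$$\omega_0(j)\,\omega_0(i-j)\le4\,\omega_0(i)\big(\omega_0(j)+\omega_0(i-j)\big).$$
The sum of $\omega_0$ over $\mathbb Z/\ell\mathbb Z$ is less than $5$. Therefore $\omega:=\omega_0/40$ is an envelope. Define $Z$ by (9) with $h_i=\omega(i)/6$.

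Let $f(v):=\max\{v-\frac12,0\}^2$, and consider its Bernstein polynomial
$$f_k(v):=\sum_{j=0}^{2k}f\Big(\frac j{2k}\Big)\binom{2k}jv^j(1-v)^{2k-j}.$$
It is divisible by $v^{k+1}$. On $[0,1]$ we have $f\le f_k\le1/4$, where the first inequality is Jensen's. The finite difference formulae for the derivatives of a Bernstein polynomial give $|f_k'|\le1$ and $|f_k''|\le2$.

Thus $D(t):=f_k(\sin^2t)$ and its second derivative are bounded uniformly in $k$. Its Fourier coefficients satisfy
$$|d_j|\le C(1+|j|)^{-2}\le C\,\omega(\ell/2-j).$$
For a small absolute constant $\eta>0$, Lemma 15 applies to both $Z$ and $Z+\eta D$. The resulting characteristic functions satisfy
$$\tilde\varphi(t)-\varphi(t)=\frac{\eta D(t)}{Z(0)}=O(t^{2k+2}),$$
so the moments agree up to order $2k+1$. By (5),
$$w-\tilde w=\frac{2\eta}{\pi Z(0)}\int_0^\infty\frac{D(t)}{t^2}\,dt\ge\frac\eta\pi\int_0^\infty\frac{f(\sin^2t)}{t^2}\,dt.$$
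The right-hand side is a positive constant. $\square$

The example for the exponent $3/4$ has two parts. First we build two chains whose laws differ modulo $4$, although their characteristic functions are extremely close near the origin. Then we add margins divisible by $4$, chosen to cancel the remaining difference in the moments exactly. Both parts use the constant envelope $\omega=1/\ell$ and the functions
$$Z_{\ell,\gamma}(t):=\cos\ell t+\frac\gamma\ell\,\frac{\sin((\ell-1)t)}{\sin t},$$
which are given by (9) with $h_i=\gamma/\ell$.

**Lemma 17.** *There is $v_0\in(0,1/4)$ with the following property. For every $\ell\in12\mathbb N$, there are margins $B,\tilde B$ on $\ell$ voters with characteristic functions $\psi(\sin^2t)$ and $\tilde\psi(\sin^2t)$, where $\psi,\tilde\psi$ are polynomials such that:*

1. *$\tilde\psi(1)-\psi(1)\ge1/288$;*
2. *the rational function $\tilde\psi/\psi$ has no poles in the complex disc $|v|\le v_0$, and $|\tilde\psi/\psi-1|\le e^{-\ell}$ there.*

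*Proof.* Write $\ell=12r$ and $Z:=Z_{\ell,1/6}$. As a polynomial in $v$, $Z$ has degree $6r$ and leading coefficient of modulus $2^{\ell-1}$. Its sign at $t=j\pi/\ell$ is $(-1)^j$. Hence it has $3r$ zeros $v_1,\dots,v_{3r}$ in $(0,1/2)$, and its other $3r$ zeros lie in $(1/2,1)$.

The Fejér kernel
$$F:=\frac1r\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)(-1)^j\cos2jt$$
is non-negative, has mean $1/r$, and equals $1$ at $t=\pi/2$. Define
$$D:=v^r\,F\,\prod_{j=1}^{3r}\frac{v-v_j}{1-v_j}.$$
This is a polynomial in $v$ of degree less than $5r$. For real $t$ we have $|D|\le F$, so the Fourier coefficients of $D$ are at most $12/\ell$ in modulus. Lemma 15 thus applies to both $Z$ and $Z+D/144$. Statement 1 follows, since $D=0$ at $v=0$ and $D=1$ at $v=1$.

We have $\tilde\psi/\psi-1=D/(144Z)$, and the zeros $v_1,\dots,v_{3r}$ cancel in this quotient. Let $|v|\le1/4$, and let $\mathsf T_j$ denote the Chebyshev polynomials. Then $\cos2jt=\mathsf T_j(1-2v)$ has modulus at most $4^j$, so $|F|\le4^r$. It follows that
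$$|D/Z|\le|v|^r\cdot4^r\cdot2^{3r}\cdot4^{3r}=(2^{11}|v|)^r.$$
Take $v_0:=2^{-11}e^{-12}$. $\square$

The next lemma lets us move one zero in the variable $v$ while keeping all the others fixed.

**Lemma 18.** *There is $q_0\ge2$ with the following property. If $q\ge q_0$ and $|\tilde q-q|\le1$, there are an even number $\ell\le2\sqrt q$ and a trigonometric polynomial $\chi$ such that*
$$(1-q\sin^2t)\,\chi(t)\qquad\text{and}\qquad(1-\tilde q\sin^2t)\,\chi(t)$$
*are both characteristic functions of margins on $\ell$ voters.*

*Proof.* Let $x_0\in(\pi/2,2)$ solve $-x_0\cot x_0=1/6$. Put $t_0:=\arcsin q^{-1/2}$, let $\ell$ be an even integer nearest to $x_0/t_0$, and set
$$\gamma:=-\frac{\ell\,\sin t_0\,\cos\ell t_0}{\sin((\ell-1)t_0)}.$$
Then $Z:=Z_{\ell,\gamma}$ vanishes at $v=1/q$. As $q\to\infty$, we have $\ell/\sqrt q\to x_0$ and $\gamma\to1/6$. For large $q_0$, therefore, $\ell\le2\sqrt q$ and $|\gamma-1/6|\le1/24$.

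Define
$$\tilde Z:=Z\,\frac{v-1/\tilde q}{v-1/q}=Z+\Big(\frac1q-\frac1{\tilde q}\Big)\frac Z{v-1/q}.$$
Since $|Z|\le2$ for $v\in[0,1]$, Markov's inequality for polynomials gives $|dZ/dv|\le\ell^2$ there. By the mean value theorem, $|Z/(v-1/q)|\le\ell^2$ on $[0,1]$ as well.

So $\tilde Z-Z$ has degree less than $\ell/2$ in $v$, and its Fourier coefficients are at most $2\ell^2/q^2\le8/q$ in modulus. For large $q_0$, this is at most $1/(24\ell)$. Lemma 15 then applies to both $Z$ and $\tilde Z$, and we take $\chi:=Z/\big(Z(0)(1-qv)\big)$. $\square$

**Proposition 19.** *For every $k\in\mathbb N$, there are two margins on the same number of voters, at most $Ck^{5/4}$, whose moments agree up to order $2k+1$ and for which*
$$\sigma\le Ck^{3/4},\qquad W_1(\mu,\tilde\mu)\ge c.$$

*Proof.* After adjusting $C$, it suffices to treat large $k$. Fix the absolute constants $\lambda:=1/v_0$ and $a:=\max\{q_0,\lambda+1\}$. Let $\ell_0$ be the smallest multiple of $12$ with $\ell_0\ge3\sqrt a\,k^{3/4}$. Take $B,\tilde B,\psi,\tilde\psi$ from Lemma 17 with $\ell=\ell_0$.

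We use the variable $u:=\sin^22t=4v(1-v)$. Near the origin, $v=v(u):=(1-\sqrt{1-u})/2$, and $|v(u)|\le|u|/2$ for $|u|<1$. Thus
$$R(u):=(\tilde\psi/\psi)(v(u))$$
is holomorphic in a neighbourhood of the disc $|u|\le1/\lambda$. It has real Taylor coefficients and $R(0)=1$, and $|R-1|\le e^{-\ell_0}$ on this disc.

*Step 1: absorbing $R$ into real zeros.* Let $I:=[a,a+\sqrt k]$ and
$$Q(x):=\mathsf T_k\Big(-1+\frac{2(x-a)}{\sqrt k}\Big).$$
Denote the zeros of $Q$ by $q_1<\dots<q_k$; they lie in $I$. Let $\tilde Q$ be the polynomial part of the Laurent expansion of $Q(x)R(1/x)$ at infinity. It is real and has the same leading term as $Q$.

With $g(x):=Q(x)(R(1/x)-1)$, Cauchy's formula gives
$$\tilde Q(x)-Q(x)=g(x)-\frac1{2\pi\mathrm i}\oint_{|\xi|=\lambda}\frac{g(\xi)}{x-\xi}\,d\xi,\qquad|x|>\lambda.$$
The Taylor coefficients of $\mathsf T_k$ at $1$ are non-negative, and $\mathsf T_k$ is even or odd. Hence, for complex $\eta$,
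$$|\mathsf T_k(-1+\eta)|\le\mathsf T_k(1+|\eta|)\le e^{k\sqrt{2|\eta|}}.$$
It follows that $|Q(\xi)|\le\exp(\sqrt{8a}\,k^{3/4})$ for $|\xi|=\lambda$. For $x\in I$ we have $|Q(x)|\le1$ and $|x-\xi|\ge1$. For large $k$, this gives
$$|\tilde Q(x)-Q(x)|\le e^{-\ell_0}\Big(1+\lambda\,e^{\sqrt{8a}\,k^{3/4}}\Big)<1,\qquad x\in I.$$

Consequently, $\tilde Q$ alternates in sign at the $k+1$ points of $I$ where $Q=\pm1$. It has a zero $\tilde q_j$ in the same gap as $q_j$ for each $j$. Each gap has length at most $\pi/(2\sqrt k)$, so $|\tilde q_j-q_j|\le1$.

In the relation $\tilde Q(x)=Q(x)R(1/x)+O(1/x)$, put $x=1/u$, multiply by $u^k$ and divide by the leading coefficient. We obtain
$$\prod_{j=1}^k(1-\tilde q_ju)=R(u)\prod_{j=1}^k(1-q_ju)+O(u^{k+1}).\tag{10}$$

*Step 2: the two ferromagnets.* Apply Lemma 18 to each pair $q_j,\tilde q_j$. This gives margins $A_j,\tilde A_j$ on an even number $\ell_j\le Ck^{1/4}$ of voters, with common factor $\chi_j$. Taking all summands independent, set
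$$S:=B+2\sum_{j=1}^k\tilde A_j,\qquad\tilde S:=\tilde B+2\sum_{j=1}^kA_j.$$
Both are margins on $\ell_0+2\sum_{j\ge1}\ell_j\le Ck^{5/4}$ voters, and
$$\sigma^2\le\ell_0^2+4\sum_{j=1}^k\ell_j^2\le Ck^{3/2}.$$
Their characteristic functions are
$$\varphi(t)=\psi(v)\prod_{j=1}^k(1-\tilde q_ju)\,\chi_j(2t),\qquad\tilde\varphi(t)=\tilde\psi(v)\prod_{j=1}^k(1-q_ju)\,\chi_j(2t).$$
By (10), these differ by $O(t^{2k+2})$, so the moments agree up to order $2k+1$.

Finally, all $2A_j$ and $2\tilde A_j$ are divisible by $4$. Therefore
$$\mathbb E\cos(\pi\tilde S/2)-\mathbb E\cos(\pi S/2)=\tilde\psi(1)-\psi(1)\ge\frac1{288}.$$
The function $\cos(\pi x/2)$ has Lipschitz constant $\pi/2$, so $W_1(\mu,\tilde\mu)\ge1/(144\pi)$. $\square$

### 4.6 Proof of Theorem 5

Let $k:=\lfloor K/2\rfloor$. Since $\mathbb EY_j=m_j$, two ferromagnets with the same poll law have the same moments up to order $K$. Apply Proposition 13 to each of them with $\hat m_{2j}=m_{2j}$. The value of $\hat w$ is the same in both cases, so $|w-\tilde w|\le C\sigma/k$. Proposition 14 bounds $W_1(\mu,\tilde\mu)$. Together with $\sigma\le\sqrt3\,w$, this proves the upper bounds.

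For the lower bounds, take the pairs from Propositions 16 and 19. Their moments agree up to order $2k+1\ge K$. In both cases $N>K$, because the laws are distinct and a law on $N+1$ given points is determined by its first $N$ moments. By Lemma 22, the poll laws coincide. In the first case $w\le4k+2$, and in the second $w\le Ck^{3/4}$. The lower bounds follow. $\square$

### 4.7 Proof of Theorem 10

Let $k:=\lceil6\kappa\rceil$. Take the pair $S_0,\tilde S_0$ from Proposition 16 for statement 1, and from Proposition 19 for statement 2. By the *gap* of a pair we mean $|w-\tilde w|$ in the first case and $W_1(\mu,\tilde\mu)$ in the second. Set $\alpha:=1$ in the first case and $\alpha:=3/4$ in the second. The pair lives on $N_0\le Ck^{5/4}$ voters, its weights are at most $Ck^\alpha$, and its gap is at least an absolute constant $c_0\le1$.

Put $d:=\lceil4\sqrt N/c_0\rceil$ and $\lambda:=K(dN_0/N)^2$. Then $\lambda\le C\kappa^{5/2}K/N$. If the constant in the hypothesis $\kappa^4\le cN/K$ is small enough, we have $N/K\ge16$ and
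$$\lambda\le(K/N)^{1/3}<\tfrac12.$$
In particular, $dN_0\le N$.

Let $S_1$ be the sum of $N-dN_0$ further independent fair votes, and define two margins on $N$ voters by
$$S:=dS_0+S_1,\qquad\tilde S:=d\tilde S_0+S_1.$$
Their moments agree up to order $2k+1$. Since $\mathbb E|S_1|\le\sqrt N\le c_0d/4$, their gap is at least $c_0d/2$ and their weights are at most $Cdk^\alpha$.

Consider the poll correlations $\rho_j,\tilde\rho_j$ of Lemma 22. They agree for $j\le2k+1$. A product of distinct votes has mean zero if it contains one of the added independent votes, so $\rho_j$ and $\tilde\rho_j$ both lie in $[0,(dN_0/N)^j]$. By the Cauchy-Schwarz inequality and Parseval's identity, the total variation distance $\delta$ between the two poll laws satisfies
$$4\delta^2\le\sum_{j=2k+2}^K\binom Kj(\rho_j-\tilde\rho_j)^2\le\sum_{j\ge2k+2}\frac{\lambda^j}{j!}\le\lambda^{2k+2}.$$

If $\kappa=K$, the first sum is empty and $\delta=0$. Otherwise, $n\le(eN/K)^\kappa\le(N/K)^{2\kappa}\le\lambda^{-k}$. In both cases, the laws of the two samples are at total variation distance at most $n\delta<1/2$.

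Suppose an estimator has relative error at most $\varepsilon$ with probability at least $3/4$ under each of the two ferromagnets. The two success events must then intersect. The triangle inequality gives
$$\frac{c_0d}2\le\varepsilon\,(w+\tilde w)\le C\varepsilon\,d\,k^\alpha.$$
Since $k\le7\kappa$, we conclude that $\varepsilon\ge c\kappa^{-\alpha}$. Decreasing $c$ proves both statements. $\square$

## Appendix

We collect the standard facts used above.

**Theorem 20** (Lee and Yang [13]; see also [17]). *The characteristic function of a margin has only real zeros. If $t_1\le t_2\le\cdots$ are its positive zeros, listed with multiplicity, then*
$$\varphi(z)=\prod_l\Big(1-\frac{z^2}{t_l^2}\Big),\qquad\sum_l\frac1{t_l^2}=\frac{\sigma^2}2.$$

The statement about the zeros extends from finite to infinite couplings by Hurwitz's theorem. The product is Hadamard's factorisation of an even function of exponential type. The next lemma lists well-known consequences; sharper moment inequalities are in [17, 10].

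**Lemma 21.** *Every margin has the following properties.*

1. *For all $j\in\mathbb N$, $m_{2j}\le\frac{(2j)!}{2^j\,j!}\,\sigma^{2j}\le j^j\sigma^{2j}$ and $m_{4j}\le16^j\,m_{2j}^2$.*
2. *$w\le\sigma\le\sqrt3\,w$.*
3. *$|\varphi(x+\mathrm iy)|\le M(y)\le e^{\sigma^2y^2/2}$, and $y^{-2}\ln M(y)$ is non-increasing on $(0,\infty)$.*

*Proof.* By Theorem 20, $e_j:=m_{2j}/(2j)!$ is the $j$-th elementary symmetric function of the positive numbers $t_l^{-2}$. Hence $e_j\le e_1^j/j!$ and $e_{2j}\le e_j^2$. Together with $(2j-1)!!\le j^j$ and $\binom{4j}{2j}\le16^j$, this gives statement 1.

Hölder's inequality gives $w\le\sigma$ and $\sigma^2\le w^{2/3}m_4^{1/3}$. With $m_4\le3\sigma^4$, this yields statement 2. Statement 3 follows from the symmetry of $S$ and the formula $M(y)=\prod_l(1+y^2/t_l^2)$. $\square$

**Lemma 22.** *For every ferromagnet on $N$ voters, the following statements hold.*

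1. *$\mathbb EX_A\ge0$ for all $A\subset\mathbb N_N$.*
2. *Let $\rho_j$ be the average of $\mathbb EX_A$ over all sets $A$ of size $j$. The polled votes, listed in random order, have density $\sum_{A\subset\mathbb N_K}\rho_{|A|}\,x_A$ with respect to the uniform measure on $\{-1,1\}^K$. Moreover, $\rho_j$ is determined by $N$ and $m_0,\dots,m_j$.*

*Proof.* Statement 1 is Griffiths' first inequality [9]; see also [8, Chapter 3]. For finite couplings, it follows by expanding the exponential into monomials with non-negative coefficients. Infinite couplings are obtained as a limit.

The density in statement 2 is the Fourier-Walsh expansion of the law of the polled votes. Finally, $\sum_{|A|=j}X_A$ is the coefficient of $z^j$ in $(1+z)^{(N+S)/2}(1-z)^{(N-S)/2}$, which is a polynomial of degree $j$ in $S$. $\square$
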